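\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ki}{K_i}
\newcommand{\kp}{K_p}
\newcommand{\xs}{x^{\star}}
\newcommand{\ls}{\lambda^{\star}}
\newcommand{\hs}{h^{\star}}
\newcommand{\fs}{f^{\star}}
\newcommand{\mus}{\mu^{\star}}
\newcommand{\cl}{\underline{c}}
\newcommand{\cu}{\overline{c}}
\newcommand{\ub}{\bar u}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf PI control of Lagrange multipliers under inequality constraints: exact gain range and sharp order of the convergence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the proportional-integral algorithm of Cerone, Fosson, Pirrera and Regruto for minimizing a smooth, $\beta$-strongly convex function subject to $Cx\le d$. Its exponential convergence is known when $C$ has full row rank, the penalty $\rho$ is small, and the proportional gain $\kp$ is positive and small relative to the integral gain $\ki$. We prove exponential convergence from every initial state, for every $C$ and all $\ki,\rho>0$, under the single condition $\beta+(\kp+\rho)\|C\|^2>0$. This threshold is exact. For all gains that satisfy it, we determine the worst-case rate within a factor of ten by a closed formula. We also show that the prefactor is uniform in the initial state if and only if $Cx\le -d$ is solvable. The analysis extends to nonlinear convex constraints.
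\end{abstract}

\section{Introduction}\label{sec:IN}
Proportional-integral (PI) control of the Lagrange multipliers is a way of designing continuous-time algorithms for constrained optimization. It treats the gradient flow of the Lagrangian as a plant whose input is the multiplier, and it generalizes primal-dual gradient dynamics (PDGD) \cite{arr58}. Cerone, Fosson, Pirrera and Regruto developed it for equality constraints in \cite{cmo24} and for inequality constraints in \cite{cer24}.

For inequality constraints, most convergence results concern PDGD on the augmented Lagrangian. It is globally exponentially stable for strongly convex costs and affine constraints of full row rank \cite{qu19,dhi19}, and \cite{li26} relaxes the strong convexity. In \cite{tan20}, the authors prove semi-global exponential stability for convex constraints under a constraint qualification. The work \cite{cen26} interprets the same dynamics as anti-windup PI control, while \cite{liu26} studies a different PI law, based on the Fischer--Burmeister residual. For the algorithm of \cite{cer24} with a nonzero proportional gain, the only global result we know is \cite[Theorem 2]{cer24}. It needs full row rank and a small positive gain. It does not cover the simulations of that paper, which use negative gains.

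This paper strengthens that theorem in three ways. First, we find the exact set of gains for which the algorithm converges on all problems with given constants. Second, for every gain in this set, we determine the worst-case exponential rate within a factor of ten. Third, we remove the rank assumption, without asking for unique multipliers or strict complementarity, and we characterize when the prefactor is uniform. The main tool is a Lyapunov function that depends on running averages of the multiplier and of the Lagrangian. It also handles nonlinear constraints, which \cite{cer24} leaves open.

Section \ref{sec:PS} describes the problem and the known results. Section \ref{sec:PA} builds the Lyapunov function. In Section \ref{sec:CA} we prove the main theorem and show by an example that it is sharp. Section \ref{sec:NL} treats general convex problems, and Section \ref{sec:CON} draws the conclusions.

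\section{Problem statement and related work}\label{sec:PS}
The problem of interest is
\begin{equation}\label{opt}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad h(x)=Cx-d\le 0,
\end{equation}
with $C\in\R^{m,n}$ and $d\in\R^m$. Norms are Euclidean, $[\cdot]_+$ is the componentwise positive part, and $C_{\mathcal I}$ collects the rows of $C$ indexed by $\mathcal I$.

Given $0<\beta\le L$ and $0<\cl\le\cu$, let $\mathcal P$ be the class of feasible problems \eqref{opt}, of any size, such that $f$ is $\beta$-strongly convex, $\nabla f$ is $L$-Lipschitz, and
\begin{equation}\label{cc}
CC^\top\preceq\cu I,\qquad C_{\mathcal I}C_{\mathcal I}^\top\succeq\cl I\ \text{ whenever $C_{\mathcal I}$ has independent rows}.
\end{equation}
Every matrix satisfies \eqref{cc} for some $\cl,\cu$. If $C$ has full row rank, \eqref{cc} reduces to the assumption $\cl I\preceq CC^\top\preceq\cu I$ of \cite{cer24}.

Let $\ell(x,w):=f(x)+w^\top h(x)$, and let $J_h$ be the Jacobian of $h$. The Karush--Kuhn--Tucker (KKT) conditions are
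\begin{equation}\label{kkt}
\nabla_x\ell(x,\lambda)=0,\qquad h(x)\le0,\qquad\lambda\ge0,\qquad\lambda^\top h(x)=0.
\end{equation}
A problem in $\mathcal P$ has a unique minimizer $\xs$. Since the constraints are affine, its set of multipliers $\Lambda$ is a nonempty polyhedron, possibly unbounded. We write $\fs=f(\xs)$ and $\hs=h(\xs)$.

The PI algorithm of \cite{cer24} is
\begin{equation}\label{PI}
\begin{split}
\dot x&=-\nabla f(x)-J_h(x)^\top[\lambda+\rho h(x)]_+,\\
\dot\lambda&=\frac{\ki}{\rho}\big([\lambda+\rho h(x)]_+-\lambda\big)+\kp J_h(x)\dot x.
\end{split}
\end{equation}
Throughout, $\ki,\rho>0$ and $\kp\in\R$. On $\mathcal P$ the vector field is globally Lipschitz. For $\kp=0$, \eqref{PI} is the augmented PDGD of \cite{qu19,tan20,cen26}.

Theorem 2 of \cite{cer24} assumes full row rank and $\rho\cu<1$, and its proof uses $\kp\le\ki$. It bounds the error by $\alpha e^{-\mu t/2}$, where $\alpha$ depends on the initial state and, in terms of the constants of $\mathcal P$,
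\begin{equation}\label{old}
\mu=\min\Big\{\frac{\kp\cl}{2},\ 2\beta-\frac{\kp}{\ki}(L+\rho\cu)^2\Big\}.
\end{equation}
This rate is positive only for $0<\kp<2\beta\ki/(L+\rho\cu)^2$.

Without full row rank, PDGD may admit no exponential bound proportional to the initial error \cite{tan20,oza24}. The most precise result of this kind that we know is \cite[Theorem 4]{liu26}, for the Fischer--Burmeister dynamics. Given a unique KKT pair and nonnegative proportional gains that satisfy a sufficient condition, it states that such a bound exists if and only if $\ker C^\top\cap\R^m_+=\{0\}$. The same paper finds exact stability boundaries in the gains, but these are local.

\section{Proposed approach}\label{sec:PA}
This section constructs a Lyapunov function for \eqref{PI}. We set
\[
k:=\kp+\rho,\qquad \kappa:=\max\{-k,0\},\qquad a:=\ki/\rho,
\]
and assume $\beta+k\cu>0$. In view of Section \ref{sec:NL}, we do not use here that $h$ is affine. We only use that $f$ is $C^1$ and $\beta$-strongly convex, that the $h_j$ are $C^1$ and convex, that $\Lambda\ne\emptyset$, and, if $k<0$, that $\|J_h\|^2\le\cu$ everywhere.

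Let $y:=\lambda+\rho h(x)$, $u:=[y]_+$ and $v:=[-y]_+$, so that $y=u-v$ and $u^\top v=0$. With $h=h(x)$ and $\dot h=J_h(x)\dot x$, system \eqref{PI} becomes
\begin{equation}\label{aw}
\dot x=-\nabla_x\ell(x,u),\qquad \dot y=\ki h+k\dot h+av.
\end{equation}
This is a saturated PI controller with back-calculation anti-windup; see \cite{cas23,cen26} for this structure in optimization. PDGD imposes $ak=\ki$, whereas in \eqref{aw} the three gains are independent.

We estimate $x$ and $u$ first and recover $\lambda$ afterwards. Indeed, $\zeta:=\lambda-\kp(h-\hs)$ satisfies $\dot\zeta=a(u-\lambda)$, and therefore
\begin{equation}\label{zeta}
\zeta(t)=e^{-at}\zeta(0)+\int_0^t ae^{-a(t-s)}\big(u(s)-\kp(h(x(s))-\hs)\big)\,ds.
\end{equation}

For $w\ge0$ we use the Popov-type storage function \cite{kha02}
\begin{equation}\label{R}
R_w:=\tfrac12\|u-w\|^2+w^\top v=\tfrac12\|y-w\|^2-\tfrac12\|v\|^2 .
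\end{equation}
It is $C^1$ in $(y,w)$, with gradient $u-w$ in $y$ and $w-y$ in $w$.

Next we add two filters, which serve only in the analysis. Fix $b\in(\kappa\cu,\beta)$, let $\lambda^\circ$ be the point of $\Lambda$ nearest to $\lambda(0)$, and define
\begin{equation}\label{filt}
\begin{aligned}
\dot{\ub}&=b(u-\ub),&\ub(0)&=\lambda^\circ,\\
\dot\varphi&=b\big(\ell(x,u)-\varphi\big),\quad&\varphi(0)&=\fs-\frac{b\beta}{2(\beta-b)}\|x(0)-\xs\|^2 .
\end{aligned}
\end{equation}
Note that $\ub\ge0$. The following lemma adapts the estimate-sequence idea of \cite{nes04,dia19}. Averaged variables also link primal-dual and accelerated methods in \cite{mal17}, and filtering the output of a monotone nonlinearity goes back to \cite{zam68}.

\begin{lemma}\label{lem:model}
At all times and for all $\xi\in\R^n$,
\begin{equation}\label{model}
\ell(\xi,\ub)\ge\varphi+\tfrac b2\|\xi-x\|^2 .
\end{equation}
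\end{lemma}
\begin{proof}
Fix $\xi$, and let $\Delta$ be the left side minus the right side. We have $\Delta(0)\ge0$, because $\ell(\xi,\lambda^\circ)\ge\fs+\frac\beta2\|\xi-\xs\|^2$ and
\[
\|\xi-x(0)\|^2\le\tfrac\beta b\|\xi-\xs\|^2+\tfrac{\beta}{\beta-b}\|x(0)-\xs\|^2 .
\]
Since $\ell(\cdot,u)$ is $b$-strongly convex,
\[
\dot\Delta=b\big[\ell(\xi,u)-\ell(x,u)-\nabla_x\ell(x,u)^\top(\xi-x)\big]-b\big[\ell(\xi,\ub)-\varphi\big]\ge-b\Delta .
\]
Hence $\Delta$ stays nonnegative.
\end{proof}

For $w\in\Lambda$, set $p:=u-\ub$ and
\begin{align*}
S&:=\ell(x,w)-\fs,& E&:=\fs-\varphi,\\
F&:=\ell(x,\ub)-\varphi,& G&:=R_{\ub}=\tfrac12\|p\|^2+\ub^\top v .
\end{align*}
Clearly $G\ge0$, and $S\ge0$ because $\xs$ minimizes $\ell(\cdot,w)$. Taking $\xi=x$ and $\xi=\xs$ in \eqref{model} gives $F\ge0$ and
\begin{equation}\label{E}
E\ge\tfrac b2\|x-\xs\|^2-\ub^\top\hs,\qquad\text{where }-\ub^\top\hs\ge0 .
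\end{equation}
For fixed $w$, differentiation along \eqref{aw} and \eqref{filt} yields
\begin{subequations}\label{ids}
\begin{align}
\dot R_w&=(u-w)^\top(\ki h+k\dot h)-aw^\top v,\label{dR}\\
\dot S&=-\|\dot x\|^2-(u-w)^\top\dot h,\label{dS}\\
\dot G&=p^\top(\ki h+k\dot h)-b\|p\|^2-(a+b)\ub^\top v,\\
\dot E/b&=-S-E-(u-w)^\top h=-F-p^\top h,\label{dE}\\
\dot F&=-\|\dot x\|^2-p^\top\dot h-bF.
\end{align}
\end{subequations}
Here we used $p^\top v=-\ub^\top v$, $\ub-y=v-p$, and $\nabla_x\ell(x,w')=-\dot x-J_h(x)^\top(u-w')$ for $w'\in\{w,\ub\}$.

With the weights
\[
\delta:=1-\kappa\cu/b\in(0,1],\qquad\theta:=2/\delta-1\ge1,\qquad\omega:=\theta|k|+2\kappa,
\]
our Lyapunov function and its dissipation are
\begin{align}
V_w&:=R_w+kS+\theta G+\omega F+\frac{2\ki}{\delta b}E,\label{V}\\
D_w&:=aw^\top v+\ki(S+E)+bG+(\ki+\omega b)F.\label{D}
\end{align}
For $k\ge0$ the weights are simply $\delta=\theta=1$ and $\omega=k$.

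\begin{lemma}\label{lem:lyap}
For every $w\in\Lambda$,
\begin{equation}\label{lyap}
\dot V_w\le-D_w,\qquad V_w\ge\frac\delta2R_w+\delta G+\frac{2\ki}{\delta b}E .
\end{equation}
\end{lemma}
\begin{proof}
The weight of $E$ in \eqref{V} is $(1+\theta)\ki/b$. We use the first expression in \eqref{dE} with weight $\ki$ and the second with weight $\theta\ki$. The terms in $h$ and in $(u-w)^\top\dot h$ cancel, and
\begin{align*}
\dot V_w&=-aw^\top v-\ki(S+E)-\theta(a+b)\ub^\top v-(\theta\ki+\omega b)F-Q,\\
Q&:=\theta b\|p\|^2+(k+\omega)\|\dot x\|^2+(\omega-\theta k)\,p^\top J_h(x)\dot x .
\end{align*}
The first claim follows if $Q\ge b\|p\|^2$. For $k\ge0$, this inequality and the second claim are immediate.

Let $k=-\kappa<0$. Then $k+\omega=(1+\theta)\kappa$ and $\omega-\theta k=2(1+\theta)\kappa$. Completing the square in $\dot x$,
\[
Q\ge\theta b\|p\|^2-(1+\theta)\kappa\|J_h(x)^\top p\|^2\ge b\big[\theta-(1+\theta)(1-\delta)\big]\|p\|^2=b\|p\|^2 .
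\]
For the second claim, note that $S=F-E-(\ub-w)^\top h$. By \eqref{E} and $w^\top\hs=0$,
\[
S\le F-\tfrac b2\|x-\xs\|^2-(\ub-w)^\top(h-\hs)\le F+\frac{\cu}{2b}\|\ub-w\|^2 .
\]
Moreover, $\|\ub-w\|^2\le(1+\frac\delta2)\|u-w\|^2+(1+\frac2\delta)\|p\|^2$. Since $\kappa\cu/b=1-\delta$ and $(1-\delta)(1+\frac2\delta)=\theta-\delta$, we obtain
\[
\kappa S\le\kappa F+(1-\tfrac\delta2)R_w+(\theta-\delta)G .
\]
We substitute this in \eqref{V} and use $\omega\ge\kappa$.
\end{proof}

\section{Convergence analysis}\label{sec:CA}
We now return to the class $\mathcal P$. Let $z=(x,\lambda)$, and let $Z=\{\xs\}\times\Lambda$ be the set of KKT pairs. We start from a known fact, cf.\ \cite[Proposition 1]{cer24}, which does not need $h$ to be affine.

\begin{proposition}\label{prop:eq}
The equilibria of \eqref{PI} are exactly the KKT pairs.
\end{proposition}
\begin{proof}
A point is an equilibrium if and only if $\nabla_x\ell(x,u)=0$ and $u=\lambda$. The equation $[\lambda+\rho h(x)]_+=\lambda$ is equivalent to the last three conditions in \eqref{kkt}.
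\end{proof}

The next lemma takes the place of the rank assumption. The Lipschitz dependence of a polyhedral projection on the right-hand side is classical \cite{yen95,kla95}. We include a proof because we need the constant.

\begin{lemma}\label{lem:proj}
Let $M$ consist of rows of $C$. Let $\pi_M(y,q)$ be the projection of $y$ onto $\{w\ge0:M^\top w=q\}$, when this set is nonempty. Then
\[
\|\pi_M(y,q)-\pi_M(y,q')\|\le\|q-q'\|/\sqrt{\cl}.
\]
\end{lemma}
\begin{proof}
Call the projections $w,w'$, and let $e=w-w'$. Let $\mathcal K$ be the cone of vectors $\nu$ such that $\nu_je_j\ge0$ for all $j$, and $\nu_j=0$ whenever $e_j=0$. Suppose $\nu\in\mathcal K$ and $M^\top\nu=0$. For small $s>0$, the points $w-s\nu$ and $w'+s\nu$ are feasible for the respective projections. Thus $(w-y)^\top\nu\le0\le(w'-y)^\top\nu$. This gives $e^\top\nu\le0$, and so $\nu=0$.

Hence the polyhedron $\{\nu\in\mathcal K:M^\top\nu=q-q'\}$ is bounded, and $e$ is a convex combination of its vertices. The support of a vertex indexes independent rows of $M$. By \eqref{cc}, each vertex has norm at most $\|q-q'\|/\sqrt{\cl}$.
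\end{proof}

\begin{theorem}[Exact gain range and worst-case rate]\label{thm:main}
Let $\ki,\rho>0$, $\kp\in\R$ and $k=\kp+\rho$. All solutions of \eqref{PI} converge, for all problems in $\mathcal P$, if and only if
\begin{equation}\label{range}
\kp>-\rho-\beta/\cu .
\end{equation}
Assume \eqref{range}, and define
\begin{equation}\label{mustar}
\mus:=\min\Big\{2\beta,\ \frac{2\ki}{\rho},\ \beta+k\cu,\ \frac{4\ki\cl}{L+k\cl}\Big\}>0 .
\end{equation}
\begin{enumerate}
\item[(a)] For every problem in $\mathcal P$ and every $0<\mu<\mus/10$, there is a nondecreasing function $\alpha$ such that each solution has a limit $z^\infty\in Z$ and
\begin{equation}\label{rate}
\|z(t)-z^\infty\|\le\alpha(r_0)\,r_0\,e^{-\mu t/2}\quad\forall t\ge0,\qquad r_0:=\dist(z(0),Z).
\end{equation}
\item[(b)] If $Cx\le-d$ has a solution, then $\alpha$ in (a) can be taken constant. Otherwise, there is no $\mu>0$ for which \eqref{rate} holds with a constant $\alpha$.
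\item[(c)] There is a problem in $\mathcal P$, with $C$ invertible, for which \eqref{rate} fails for every $\mu>\mus$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (c) and the necessity of \eqref{range} are proved in Section \ref{sec:EX}. Here we prove (a) and (b). The constants $c_1,c_2,\dots$ do not depend on time or on the initial state.

For affine $h$, we have $S=f(x)-\fs-\nabla f(\xs)^\top(x-\xs)$ for every $w\in\Lambda$. By \eqref{R}, the minimum $V:=\min_{w\in\Lambda}V_w$ is then attained at the projection of $y$ onto $\Lambda$. From now on, $w$ denotes this projection. Since $\frac12\dist(\cdot,\Lambda)^2$ is $C^1$ with gradient $y-w$, the derivative of $V$ can be computed with $w$ frozen. Thus $V$ satisfies both inequalities in \eqref{lyap}.

\smallskip\noindent\emph{Step 1: an error bound.}
Let $\sigma:=\cl/L$ and $r:=\min\{\sqrt E,\sqrt S+\sqrt F\}$. We claim that
\begin{equation}\label{eb}
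\|u-w\|\le\sqrt{2G}+\sqrt{2/\sigma}\;r+\varepsilon
\end{equation}
holds with $\varepsilon=c_1E$. If $Cx\le-d$ is solvable, we claim that it also holds with $\varepsilon=c_2$.

A function $\psi$ with $L$-Lipschitz gradient satisfies $\|\nabla\psi\|^2\le2L(\psi-\inf\psi)$. We apply this to $\ell(\cdot,\ub)$, whose infimum is at least $\varphi$ by \eqref{model}, and to $\ell(\cdot,w)$, whose infimum is $\fs$. We have $\ell(\xs,\ub)\le\fs$ and
\[
C^\top(\ub-w)=\nabla_x\ell(\xs,\ub)=\nabla_x\ell(x,\ub)-\nabla_x\ell(x,w).
\]
The two expressions give the bounds $\sqrt{2LE}$ and $\sqrt{2LF}+\sqrt{2LS}$. Therefore
\begin{equation}\label{grad}
\|C^\top(\ub-w)\|\le\sqrt{2L}\;r .
\end{equation}

Let $\A=\{j:\hs_j=0\}$, let $\N$ be its complement, and let $s_0=\min_{j\in\N}|\hs_j|$. Terms indexed by an empty set are omitted. Put $q^\star=-\nabla f(\xs)$ and $\chi=1+\sqrt{\cu/\cl}$. Then $w_\N=0$ and $w_\A=\pi_{C_\A}(y_\A,q^\star)$. By \eqref{R},
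\begin{equation}\label{closer}
w'\ge0,\ \ \|y-w'\|\le\|y-\ub\|\quad\Longrightarrow\quad\tfrac12\|u-w'\|^2\le R_{w'}\le G .
\end{equation}
This applies to the vector $w'$ with $w'_\A=\pi_{C_\A}(y_\A,C_\A^\top\ub_\A)$ and $w'_\N=\ub_\N$. By Lemma \ref{lem:proj} and \eqref{grad},
\[
\|w'-w\|\le\frac{\|C^\top(\ub-w)-C_\N^\top\ub_\N\|}{\sqrt{\cl}}+\|\ub_\N\|\le\sqrt{2/\sigma}\;r+\chi\|\ub_\N\| .
\]
By \eqref{E}, $s_0\|\ub_\N\|\le E$. This proves the first claim.

Now let $Cx^\circ\le-d$. Take instead $w'=\pi_C(y,C^\top\ub)$, and let $w''=\pi_C(y,q^\star)$. Again \eqref{closer} applies to $w'$, and $\|w'-w''\|\le\sqrt{2/\sigma}\,r$. Since $w''_\A=\pi_{C_\A}(y_\A,q^\star-C_\N^\top w''_\N)$, Lemma \ref{lem:proj} gives $\|w''-w\|\le\chi\|w''_\N\|$. Finally,
\[
s_0\|w''_\N\|\le(d-C\xs)^\top w''\le-(x^\circ+\xs)^\top C^\top w''=-(x^\circ+\xs)^\top q^\star .
\]
The right side is a constant, which proves the second claim.

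\smallskip\noindent\emph{Step 2: the dissipation dominates $V$.}
For nonnegative numbers, $X\le Y+\varepsilon$ implies $\frac12X^2\le\frac12Y^2+\varepsilon X$. Hence \eqref{eb} and Young's inequality give
\begin{equation}\label{sq}
\tfrac12\|u-w\|^2\le\Big(1+\frac2\delta\Big)G+\Big(1+\frac\delta2\Big)\frac{r^2}\sigma+\varepsilon\|u-w\| .
\end{equation}
Let $T:=1/\sigma+k$. If $k\ge0$, then $1/\sigma\le T$ and $k\le T$. Using $r^2\le E$, we get
\[
V\le w^\top v+4G+T(S+F)+\Big(\frac{3T}2+\frac{2\ki}b\Big)E+\varepsilon\|u-w\| .
\]
If $k<0$, then $\kappa\sigma\le\kappa\cu/b=1-\delta$, so that $T\ge\delta/\sigma\ge\delta\kappa$. From $r\le\sqrt S+\sqrt F$ and Young's inequality, $S\ge(1-\frac\delta2)r^2-\theta F$. Thus
\[
\Big(1+\frac\delta2\Big)\frac{r^2}\sigma-\kappa S\le\Big[T+\frac\delta2\Big(\frac1\sigma+\kappa\Big)\Big]r^2+\theta\kappa F\le2TE+\omega F,
\]
and \eqref{sq} gives
\[
V\le w^\top v+\frac4\delta G+2\omega F+\Big(2T+\frac{2\ki}{\delta b}\Big)E+\varepsilon\|u-w\| .
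\]
Comparing with \eqref{D} term by term, in both cases
\begin{equation}\label{tau}
V\le\tau D_w+\varepsilon\|u-w\|,\qquad\tau:=\max\Big\{\frac1a,\ \frac4{\delta b},\ \frac{\gamma T}{\ki}+\frac2{\delta b}\Big\},
\end{equation}
where $\gamma=3/2$ if $k\ge0$, and $\gamma=2$ if $k<0$.

By \eqref{mustar}, $1/a\le2/\mus$ and $T/\ki\le4/\mus$. As $b\uparrow\beta$, the product $\delta b$ tends to $\beta-\kappa\cu$. This limit is at least $\mus/2$ if $k\ge0$, and at least $\mus$ if $k<0$. In both cases the limit of $\tau$ is at most $10/\mus$, so we can fix $b$ with $1/\tau>\mu$. By \eqref{lyap}, $\|u-w\|^2\le4V/\delta$. Then \eqref{lyap}, \eqref{tau} and Young's inequality yield
\begin{equation}\label{di}
\dot V\le-\mu V+c_3\varepsilon^2 .
\end{equation}

\smallskip\noindent\emph{Step 3: decay of $V$.}
By \eqref{lyap}, $E$ is at most a constant multiple of $V$, and $\ki\int_{t_1}^\infty E\,dt\le V(t_1)$ for every $t_1\ge0$. With $\varepsilon=c_1E$, \eqref{di} gives $\dot V\le(-\mu+c_4\ki E)V$. By Gr\"onwall's inequality,
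\begin{equation}\label{gron}
V(t)\le e^{c_4V(t_1)}\,V(t_1)\,e^{-\mu(t-t_1)},\qquad t\ge t_1 .
\end{equation}
If $Cx\le-d$ is solvable, \eqref{di} with $\varepsilon=c_2$ also gives $V(t)\le V(0)e^{-\mu t}+c_5$. Choose $t_1=\mu^{-1}\log\max\{V(0),1\}$. Then $V(t)\le(1+c_5)V(0)e^{-\mu t}$ on $[0,t_1]$, and $V(t_1)\le1+c_5$. Together with \eqref{gron}, this gives $V(t)\le c_6V(0)e^{-\mu t}$ for all $t\ge0$.

We now bound $V(0)$. As a function of $y$, $R_{\lambda^\circ}$ has a $1$-Lipschitz gradient, and it vanishes with its gradient at $y^\circ=\lambda^\circ+\rho\hs$. So at time zero $R_w\le G=R_{\lambda^\circ}\le\frac12\|y(0)-y^\circ\|^2$. Also, $S(0)$, $E(0)$ and $F(0)=S(0)+E(0)$ are at most constant multiples of $\|x(0)-\xs\|^2$. Hence $V(0)\le c_7r_0^2$.

\smallskip\noindent\emph{Step 4: decay of the state.}
By Step 3, \eqref{E} and \eqref{lyap},
\[
\|x(t)-\xs\|+\dist(u(t),\Lambda)\le\alpha_0(r_0)\,r_0\,e^{-\mu t/2},
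\]
where $\alpha_0$ is nondecreasing, and is constant if $Cx\le-d$ is solvable. Formula \eqref{zeta} expresses $\zeta(t)$ as an average. Since $\dist(\cdot,\Lambda)$ is convex and $a>\mu/2$, Jensen's inequality gives the same bound for $\dist(\zeta(t),\Lambda)$, up to a constant factor. The bound then holds for $\dist(z(t),Z)$ as well. The vector field is Lipschitz and vanishes on $Z$, so $\|\dot z\|\le c_8\dist(z,Z)$. Integration over $[t,\infty)$ proves (a) and the first part of (b).

\smallskip\noindent\emph{Step 5: the converse in (b).}
We follow the argument of \cite[Theorem 4]{liu26}. If $Cx\le-d$ has no solution, Farkas' lemma gives $\nu\ge0$ with $C^\top\nu=0$ and $d^\top\nu>0$. Fix $\ls\in\Lambda$ and start from $z_s=(\xs,\ls+s\nu)$, $s>0$. The vector $\hs$ is orthogonal to $\Lambda$, while $\nu^\top\hs<0$. Hence $\dist(z_s,Z)\to\infty$ as $s\to\infty$.

At $z_s$ we have $\|u-\lambda\|\le\rho\|\hs\|$ and $\dot x=-C^\top(u-\lambda)$, so the initial velocity is bounded uniformly in $s$. Because the vector field is Lipschitz, $\|z(t)-z_s\|$ is bounded uniformly in $s$ for each fixed $t$. Thus $\dist(z(t),Z)/\dist(z_s,Z)\to1$ for each $t$. This contradicts \eqref{rate} with constant $\alpha$ as soon as $\alpha e^{-\mu t/2}<1$.
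\end{proof}

By part (c), no rate valid for all full-row-rank problems in $\mathcal P$ exceeds that of part (a) by more than a factor of ten. Under the hypotheses of \cite{cer24}, a shorter argument improves \eqref{old} without losing any constant.

\begin{proposition}\label{prop:small}
Consider a problem in $\mathcal P$ with $C$ of full row rank. If
\begin{equation}\label{new}
\mu:=\min\Big\{\frac{\ki}\rho,\ \kp\cl,\ 2\beta-\frac{\kp}{\ki}L(\beta+\rho\cl)\Big\}>0,
\end{equation}
then \eqref{rate} holds with this $\mu$ and a constant $\alpha$. For $\rho\cu<1$ and $0<\kp\le\ki$, the rate \eqref{new} is strictly larger than \eqref{old}.
\end{proposition}
\begin{proof}
Let $w$ be the unique multiplier. Put $\tilde x=x-\xs$, $g=\nabla f(x)-\nabla f(\xs)$ and $e=C^\top(u-w)$, so that $\dot x=-g-e$. Let $W=R_w+\rho S+\frac{\ki}2\|\tilde x\|^2$. By \eqref{dR}, \eqref{dS} and $(u-w)^\top h\le e^\top\tilde x$,
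\begin{align*}
\dot W&\le-aw^\top v-\kp e^\top(e+g)-\ki\tilde x^\top g\\
&\le-aw^\top v-\tfrac12\kp\cl\|u-w\|^2-\big(\ki-\tfrac12\kp L\big)\beta\|\tilde x\|^2 .
\end{align*}
The second line uses $2e^\top(e+g)\ge\|e\|^2-\|g\|^2$, $\|g\|^2\le L\tilde x^\top g$, and $2\ki>\kp L$, which follows from \eqref{new}. Moreover, $S\le\frac L2\|\tilde x\|^2$, and \eqref{new} gives $\mu(\rho L+\ki)\le(2\ki-\kp L)\beta$. Hence $\dot W\le-\mu W$. We bound $W(0)$ as in Step 3 and conclude as in Step 4. The last statement follows from $\ki/\rho>\kp\cl$ and $L(\beta+\rho\cl)<(L+\rho\cu)^2$.
\end{proof}

\begin{remark}
The ratio between $\mus$ and the earlier rates is unbounded. Let $\rho\cl\le L$ and $\ki\cl\le\beta L$. For any $\kp$ that makes \eqref{old} positive, that rate is below $(\beta/L)\ki\cl/L$, while $\mus\ge\ki\cl/L$. The same lower bound on $\mus$ holds for PDGD, where the rate of \cite[Theorem 2]{qu19} carries the additional factor $(\beta/L)^4\,\cl/\cu$.
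\end{remark}

\begin{remark}
The rate $\mus$ does not depend on $d$ or on the slack of the inactive constraints. When the multiplier is unique, the condition in (b) is equivalent to the condition $\ker C^\top\cap\R^m_+=\{0\}$ found in \cite{liu26} for different dynamics. In general it is weaker. For instance, it holds for consistent linear equations written as pairs of inequalities.
\end{remark}

\begin{remark}
Fix $\ki$ and $\rho$. For every $\kp>0$, the value of $\mus$ is at most twice its value at $\kp=0$. Hence a positive proportional gain improves the worst-case rate of PDGD on $\mathcal P$ by a factor of at most $20$. This statement concerns continuous time, not the cost of numerical integration.
\end{remark}

\subsection{Example on the sharpness of the gain range and of the rate}\label{sec:EX}
We complete the proof of Theorem \ref{thm:main} by combining three scalar problems of the type examined in \cite{cer24}:
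\begin{equation*}
\begin{split}
&\min_{x\in\R^3}\ \tfrac12\big(\beta x_1^2+Lx_2^2+\beta x_3^2\big)-x_1-x_2\\
&\ \text{s.t.}\quad\sqrt{\cu}\,x_1\le0,\quad\sqrt{\cl}\,x_2\le0,\quad\sqrt{\cl}\,x_3\le1 .
\end{split}
\end{equation*}
This problem belongs to $\mathcal P$. Its only equilibrium has $x=0$ and $y=(\cu^{-1/2},\cl^{-1/2},-\rho)$. System \eqref{aw} splits into three planar systems. No entry of $y$ vanishes at the equilibrium, so the error dynamics are linear near it. Their characteristic polynomials are
\[
s^2+(\beta+k\cu)s+\ki\cu,\qquad s^2+(L+k\cl)s+\ki\cl,\qquad(s+\beta)(s+a).
\]

If $\beta+k\cu\le0$, the equilibrium of the first system is a center or a source. No nonconstant solution of that system converges, so \eqref{range} is necessary.

If $\beta+k\cu>0$, all roots are stable, and solutions that start near the equilibrium stay in the linear region. For $B,P>0$, the polynomial $s^2+Bs+P$ has a root with real part at least $-\min\{B/2,2P/B\}$. Indeed, nonreal roots have real part $-B/2>-2P/B$. For real roots, the larger modulus is at least $B/2$, so the smaller is at most $2P/B\le B/2$. Consequently, one of the six roots has real part at least $-\mus/2$. The corresponding solutions violate \eqref{rate} for every $\mu>\mus$, which proves (c).

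\section{Extension to general convex problems}\label{sec:NL}
In this section, $f,h_1,\dots,h_m$ are convex functions with locally Lipschitz gradients, and we assume that a KKT pair exists.

\begin{theorem}\label{thm:nl}
Every solution of \eqref{PI} exists for all $t\ge0$ and converges to a KKT pair in each of the following cases:
\begin{enumerate}
\item[(i)] $k>0$;
\item[(ii)] $f$ is $\beta$-strongly convex, and either $k\ge0$, or $\|J_h\|^2\le\cu$ everywhere and \eqref{range} holds.
\end{enumerate}
In case (ii), suppose also that the active rows $J_\A$ of $J_h(\xs)$ satisfy $J_\A J_\A^\top\succeq\cl I$ for some $\cl>0$, with $\cl\le\cu$ if $k<0$. Let $\ls$ be the unique multiplier, and let $L$ be a Lipschitz constant of $\nabla_x\ell(\cdot,\ls)$ near $\xs$. Then every solution satisfies $\|z(t)-(\xs,\ls)\|=O(e^{-\mu t/2})$ for all $0<\mu<\mus/10$. If $k\ge0$, the entry $\beta+k\cu$ is omitted from \eqref{mustar}.
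\end{theorem}

\begin{proof}
\emph{Case (i).} For a KKT pair $(\xs,w)$, let $W=R_w+kS+\frac{\ki}2\|x-\xs\|^2$. By convexity,
\[
(x-\xs)^\top\dot x\le\ell(\xs,u)-\ell(x,u)\le-S-(u-w)^\top h .
\]
Identities \eqref{dR} and \eqref{dS} do not use strong convexity, and they give $\dot W\le-k\|\dot x\|^2$. Thus $x$ and $u$ are bounded, and so is $\lambda$ by \eqref{zeta}. The solution is therefore global, and by LaSalle's principle $\dot x=0$ on its compact limit set $\Omega$.

Along a solution in $\Omega$, $x$ is constant, so each $y_j$ is a bounded solution of a scalar autonomous equation. This solution converges, and hence $\Omega$ contains an equilibrium $(\hat x,\hat\lambda)$. By Proposition \ref{prop:eq}, we may build $W$ on this pair. Then $W$ is nonincreasing and vanishes at a limit point, so $W\to0$. It follows that $x\to\hat x$ and $u\to\hat\lambda$, and \eqref{zeta} gives $\lambda\to\hat\lambda$.

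\emph{Case (ii).} By Lemma \ref{lem:lyap}, \eqref{E} and \eqref{zeta}, the variables $x,u,\ub,\varphi,\lambda$ are bounded, so the solution is global. The functions $E,F,G$ are integrable by \eqref{lyap} and have bounded derivatives by \eqref{ids}. Hence they tend to zero, and $x\to\xs$. As above, $\Omega$ contains an equilibrium $(\xs,\hat\lambda)$. The function $V_{\hat\lambda}$ is nonincreasing and tends to zero along a sequence of times, so $V_{\hat\lambda}\to0$. Therefore $u$, $\ub$ and $\lambda$ tend to $\hat\lambda$.

\emph{The rate.} Let $w=\ls$ and $e=\ub-w$, so that $e\to0$. Choose $L'>L$, $0<c'<\cl$ and $b$ such that $\tau$ in \eqref{tau}, computed with $\sigma=c'/L'$, satisfies $1/\tau>\mu$. For large $t$, the gradients of $\ell(\cdot,\ub)$ and $\ell(\cdot,w)$ are $L'$-Lipschitz on a fixed ball around $\xs$. Their values at $x$ and $\xs$ tend to zero, so gradient steps of size $1/L'$ from these points stay in the ball. The argument for \eqref{grad} then gives
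\[
\|J_h(\xs)^\top e\|\le\sqrt{2L'E},\qquad\|J_h(x)^\top e\|\le\sqrt{2L'}\,\big(\sqrt S+\sqrt F\big).
\]
For large $t$, the active rows of both Jacobians have smallest singular value at least $\sqrt{c'}$. Also, $\|e_\N\|\le E/s_0$ by \eqref{E}. Hence $\|e\|\le\sqrt{2/\sigma}\,r+O(E)$. Since $\|u-\ub\|\le\sqrt{2G}$, the bound \eqref{eb} holds with $\varepsilon=O(E)$ from some time $t_1$ on. Step 2 and \eqref{gron} now apply to $V_w$ without change, and give $V_w=O(e^{-\mu t})$. The claim follows from \eqref{E}, \eqref{lyap} and \eqref{zeta}.
\end{proof}

\begin{remark}
The simulations in \cite{cer24} use $\kp=-0.7$ for a quadratic program and $\kp=-0.5$ for a linear program; $\rho$ is not reported. Theorem \ref{thm:main} covers the first when $\rho>0.7-\beta/\cu$, and Theorem \ref{thm:nl} covers the second when $\rho>0.5$. For $\kp=0$, convergence to the KKT set in case (i) is known; see \cite[Theorem 3.2]{cen26}.
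\end{remark}

\section{Conclusion}\label{sec:CON}
The PI algorithm of \cite{cer24} converges on the whole class $\mathcal P$ of smooth, strongly convex problems with affine inequality constraints exactly when $\kp>-\rho-\beta/\cu$. In this range the convergence is exponential for every constraint matrix, and the worst-case rate lies between $\mus/10$ and $\mus$. The same Lyapunov function covers nonlinear convex constraints. We do not claim that the factor ten is optimal. The exact worst-case rate and the effect of time discretization remain to be determined.

\end{document}
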